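\documentclass[final,3p,times]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{On a short proof of predefined-time consensus for dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the predefined-time consensus theorem of Aldana-L\'opez, G\'omez-Guti\'errez, Jim\'enez-Rodr\'iguez, S\'anchez-Torres and Loukianov, for first-order agents switching among finitely many connected undirected graphs. The inequality that defines a consensus function is applied to a shortened copy of the vector of edge errors, completed with zeros. The resulting estimate does not depend on the active graph, and one integration finishes the proof. No Lyapunov characterization, comparison lemma or theorem on switched systems is used, and the gain required is never larger than the original one. The limit is the initial average when the gains are attached to the edges or are equal at all nodes; for unequal node gains it is a weighted average. The same lemma treats the second protocol of those authors on static networks. As an application, the convexity arguments used to verify their examples are shown to be unnecessary: for any non-decreasing $\Omega$ that vanishes only at zero and satisfies $\int_0^\infty z\,\Omega(z)^{-1}dz=1$, the gain $(1+\ln m)/(\lambda T_c)$ gives consensus within time $T_c$, if every graph has at most $m$ edges and algebraic connectivity at least $\lambda>0$.
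\end{abstract}

\end{frontmatter}

\section{Introduction}

In the consensus problem, agents that see only their neighbors must bring their states to a common value. For first-order agents, Olfati-Saber and Murray~\cite{OSM} showed that the linear protocol does so exponentially fast, even if the network switches among connected graphs. They differentiate the squared norm of the disagreement vector and bound the result through the algebraic connectivity. With nonlinear couplings, the same computation gives finite-time consensus~\cite{WangXiao}. Combined with fixed-time stability~\cite{Polyakov}, it gives a convergence time that is bounded uniformly in the initial condition~\cite{Parsegov}. When this bound is a parameter of the protocol, one speaks of predefined-time consensus~\cite{Robust}.

A general theorem of this kind was obtained by Aldana-L\'opez et al.~\cite[Theorem~3]{Source}, for a class of couplings defined by an inequality involving an auxiliary function $\hat\Omega$. (Numbering refers to the arXiv versions.) Their proof, like that of its predecessor~\cite[Theorem~6]{Robust}, freezes the topology, derives a differential inequality for each graph, and appeals to the common Lyapunov function theorem~\cite[Theorem~2.1]{Liberzon}. The constants of the different graphs are reconciled by comparing the current number of edges with the largest and the smallest one. The conclusion is drawn from a Lyapunov characterization of predefined-time stability, proved in~\cite[Theorem~17]{Design} through time-scale transformations and the comparison lemma.

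Another way to bound a settling time is to separate variables, as advocated by Lu, Liu and Chen~\cite{LLC}. Their consensus results, however, require the coupling to be subadditive up to a constant factor, and the graph constants in them are left unspecified. Thus, they do not yield the theorem of~\cite{Source}.

\section{Contribution}

The purpose of this paper is to prove~\cite[Theorem~3]{Source} directly from its hypotheses. The complete argument consists of Lemma~\ref{Lem:Main} and the proof of Theorem~\ref{Th:A}.

The disagreement norm and its spectral estimate are retained from~\cite{OSM,Source}, and separation of variables is classical and is used as in~\cite{LLC}. The step introduced here is the choice of the vector to which the hypothesis is applied. The vector of edge errors is shortened until its length equals the Lyapunov function, and is completed with zeros to a fixed dimension. The hypothesis then \emph{is} the required differential inequality, for all graphs at once. This removes the graph-by-graph analysis and the comparison of their constants. It also removes the use of monotonicity of $\hat\Omega$ in~\cite[Eq.~(9)]{Source}, which is not among the hypotheses of the theorem. Neither a dwell time nor uniqueness of solutions is needed.

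One point of the original statement requires care. In~\cite{Source} the protocol carries a gain at each node, whereas the closed-loop equation that is analyzed carries a gain on each edge. The two systems differ when the gains are unequal, and only the second always preserves the average. We prove the time bound for both and identify the limit of each.

Section~\ref{Sec:Prelim} fixes the notation. Section~\ref{Sec:Main} contains the proof, and also recovers the result for static networks~\cite[Theorem~4]{Source}. Section~\ref{Sec:App}, which is not needed for these proofs, applies them to the selection of gains, and Section~\ref{Sec:Concl} concludes.

\section{Preliminaries}
\label{Sec:Prelim}

\subsection{Graph Theory}

Write $\mathbb{R}_+=[0,\infty)$, $\mathbf{1}=[1\ \cdots\ 1]^T$, and $\|\cdot\|$ for the Euclidean norm. Let $\mathcal{X}$ be a connected undirected graph on $n\geq2$ vertices, with edge weights $a_{ij}>0$ and neighbor sets $\mathcal{N}_i(\mathcal{X})$. Its incidence matrix $D$ has one column for each edge $ij$, with $\sqrt{a_{ij}}$ in row $i$, $-\sqrt{a_{ij}}$ in row $j$ and zeros elsewhere, so that $\mathbf{1}^TD=0$. The Laplacian $\mathcal{Q}=DD^T$ has kernel $\mathbb{R}\mathbf{1}$, and its least positive eigenvalue is denoted by $\lambda_2$. Expanding $x\in\mathbb{R}^n$ in an orthonormal eigenbasis gives
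\begin{equation}
\label{Eq:Spectral}
\lambda_2\min_{a\in\mathbb{R}}\|x-a\mathbf{1}\|^2\leq x^T\mathcal{Q}x=\|D^Tx\|^2,
\qquad
\lambda_2\,x^T\mathcal{Q}x\leq\|\mathcal{Q}x\|^2 .
\end{equation}

A switched dynamic network $\mathcal{X}_{\sigma(t)}$ is a finite family of such graphs on the same vertices, together with a measurable signal $\sigma$ that selects the active one. We denote by $\lambda$ the least value of $\lambda_2$ in the family, and by $\underline{m}$ and $\overline{m}$ the least and the greatest number of edges.

\subsection{Fixed-time convergence}

A solution is a locally absolutely continuous function on $[t_0,\infty)$ that satisfies the differential equation almost everywhere. Filippov solutions are covered in the appendix. The settling time of a solution is the time, counted from $t_0$, after which it stays in $\mathbb{R}\mathbf{1}$. A protocol has \emph{fixed-time convergence} if $\mathbb{R}\mathbf{1}$ is Lyapunov stable and the settling times of all solutions have a common bound. We use the ordinary substitution rule for integrals, which holds for non-negative measurable integrands and monotone absolutely continuous substitutions~\cite[Chapter~7]{Rudin}.

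\section{Main Result}
\label{Sec:Main}

Throughout, $\Omega:\mathbb{R}_+\to\mathbb{R}_+$ is non-decreasing with $\Omega(0)=0$. The agents are coupled through the odd function $\phi(z)=z^{-1}\Omega(|z|)$, with $\phi(0)=0$, so that $z\phi(z)=\Omega(|z|)$ for all $z$. The condition $\Omega(0)=0$ is implicit in~\cite{Source}: Eq.~(8) there uses this identity, and otherwise the protocol would have a pole wherever two neighbors agree.

\begin{definition}[{\cite[Definition~4]{Source}}]
\label{Def:Consensus}
$\Omega$ is a predefined-time consensus function if there are $d\geq1$, a non-increasing $\beta:\mathbb{N}\to(0,\infty)$ and a measurable $\hat\Omega:\mathbb{R}_+\to\mathbb{R}_+$, positive on $(0,\infty)$, such that
\[
\hat\Omega(\beta(m)\|w\|)\leq\beta(m)^d\sum_{k=1}^m\Omega(w_k)
\quad\text{for all } m\in\mathbb{N},\ w\in\mathbb{R}_+^m,
\qquad
\int_0^\infty\frac{z\,dz}{\hat\Omega(z)}=1 .
\]
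\end{definition}

Only one value of $m$ will be needed, so the constants can be absorbed into a single function.

\begin{assumption}
\label{As:g}
For a given $m\in\mathbb{N}$, there is a measurable $g:(0,\infty)\to(0,\infty)$ such that
\[
g(\|w\|)\leq\sum_{k=1}^m\Omega(w_k)\quad\text{for all } w\in\mathbb{R}_+^m\setminus\{0\},
\qquad
J:=\int_0^\infty\frac{s\,ds}{g(s)}<\infty .
\]
\end{assumption}

By the substitution $z=\beta(m)s$, a predefined-time consensus function satisfies Assumption~\ref{As:g} for every $m$, with
\begin{equation}
\label{Eq:J}
g(s)=\beta(m)^{-d}\,\hat\Omega(\beta(m)s),\qquad J=\beta(m)^{d-2}.
\end{equation}

\begin{lemma}
\label{Lem:Main}
Let Assumption~\ref{As:g} hold, let $c>0$, and let $r:[t_0,\infty)\to\mathbb{R}_+$ be locally absolutely continuous. Suppose that for almost every $t$ there is a real vector $v$, with at most $m$ entries, such that
\[
r\leq\|v\|\qquad\text{and}\qquad -r\dot r\geq c\sum_k\Omega(|v_k|).
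\]
Then $r$ is non-increasing, and $r(t)=0$ for all $t\geq t_0+J/c$.
\end{lemma}

\begin{proof}
Since $r\dot r\leq0$, the function $r$ is non-increasing. Suppose that $r(t_0+T)>0$, so that $r>0$ on $[t_0,t_0+T]$. At almost every instant of this interval, put $w_k=r|v_k|/\|v\|\leq|v_k|$ and append zeros to obtain $w\in\mathbb{R}_+^m$. Then $\|w\|=r$, so
\[
-r\dot r\geq c\sum_{k=1}^m\Omega(w_k)\geq c\,g(r).
\]
Dividing by $g(r)$ and integrating,
\[
cT\leq\int_{t_0}^{t_0+T}\frac{-r\dot r}{g(r)}\,dt=\int_{r(t_0+T)}^{r(t_0)}\frac{s\,ds}{g(s)}<J .\qedhere
\]
\end{proof}

\subsection{Predefined-time average consensus for dynamic networks}

Let $D$ be the incidence matrix of the active graph, and let $v=D^Tx$ be the vector of edge errors. The closed-loop system~\cite[Eq.~(5)]{Source}, with a gain $\kappa_k>0$ on each edge $k$, is
\begin{equation}
\label{Eq:Edge}
\dot x=-Df,\qquad f_k=\kappa_k\phi(v_k).
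\end{equation}
The protocol~\cite[Eq.~(3)]{Source}, with a gain $\kappa_i>0$ at each node $i$, gives
\begin{equation}
\label{Eq:Node}
\dot x_i=\kappa_i\sum_{j\in\mathcal{N}_i(\mathcal{X}_{\sigma(t)})}\sqrt{a_{ij}}\,\phi\bigl(\sqrt{a_{ij}}(x_j-x_i)\bigr)
=-\kappa_i\sum_k D_{ik}\,\phi(v_k).
\end{equation}
In either case, $\kappa$ denotes the smallest gain.

\begin{theorem}
\label{Th:A}
Let $\mathcal{X}_{\sigma(t)}$ be a switched dynamic network of connected graphs, and let Assumption~\ref{As:g} hold with $m=\overline{m}$. Then~\eqref{Eq:Edge} and~\eqref{Eq:Node} have fixed-time convergence, and every solution satisfies $x(t)=\alpha\mathbf{1}$ for all $t\geq t_0+J/(\kappa\lambda)$, where
\[
\alpha=\frac1n\sum_i x_i(t_0)\ \text{ for~\eqref{Eq:Edge}},
\qquad
\alpha=\frac{\sum_i x_i(t_0)/\kappa_i}{\sum_i1/\kappa_i}\ \text{ for~\eqref{Eq:Node}}.
\]
In particular, for a predefined-time consensus function and $T_c>0$, the settling time is at most $T_c$ if
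\begin{equation}
\label{Eq:Gain}
\kappa\geq\frac{\beta(\overline{m})^{d-2}}{\lambda T_c},
\qquad\text{and hence if}\qquad
\kappa\geq\frac{\beta(\underline{m})^{d}}{\lambda\beta(\overline{m})^2T_c},
\end{equation}
the latter being the condition of~\cite[Theorem~3]{Source}.
\end{theorem}

\begin{proof}
Both systems have the form $p_i\dot x_i=-(Df)_i$, with constants $0<p_i\leq1$ and $v_kf_k\geq\kappa\,\Omega(|v_k|)$: take $p_i=1$ in~\eqref{Eq:Edge}, and $p_i=\kappa/\kappa_i$, $f_k=\kappa\phi(v_k)$ in~\eqref{Eq:Node}. Since $\mathbf{1}^TD=0$, the weighted mean $\sum_ip_ix_i/\sum_ip_i$ keeps its initial value $\alpha$. Define $r\geq0$ by
\[
r^2=\lambda\sum_ip_i(x_i-\alpha)^2=\lambda\min_{a\in\mathbb{R}}\sum_ip_i(x_i-a)^2 .
\]
Then $r\leq\|v\|$, by $p_i\leq1$ and~\eqref{Eq:Spectral}. Moreover, almost everywhere,
\[
-r\dot r=\lambda(x-\alpha\mathbf{1})^TDf=\lambda\,v^Tf\geq\kappa\lambda\sum_k\Omega(|v_k|).
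\]
By Lemma~\ref{Lem:Main}, $r$ is non-increasing, which gives stability, and it vanishes for $t\geq t_0+J/(\kappa\lambda)$. The last assertion follows from~\eqref{Eq:J} and $\beta(\underline{m})\geq\beta(\overline{m})$.
\end{proof}

\begin{remark}
Shortening $v$ uses the monotonicity of $\Omega$ in place of that of $\hat\Omega$. The latter does not follow from Definition~\ref{Def:Consensus}. Indeed, if $\Omega$ is doubled, one may halve the density $z/\hat\Omega(z)$ and spread the missing mass $1/2$ uniformly over $[1,1+\varepsilon]$. The definition still holds, and for small $\varepsilon$ the new function satisfies $\hat\Omega(1)\leq2\varepsilon<\hat\Omega(1/2)$.
\end{remark}

\begin{example}
\label{Ex:Two}
Consider~\eqref{Eq:Node} for two agents joined by an edge of weight one, so that $\lambda=2$ and $\overline{m}=1$. Take $g(z)=\Omega(z)=2z^{3/2}e^{\sqrt z}$, for which $J=1$. The error $v=x_1-x_2$ obeys $\dot v=-(\kappa_1+\kappa_2)\phi(v)$, so the settling time is
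\[
\frac{1-e^{-\sqrt{|v(t_0)|}}}{\kappa_1+\kappa_2}.
\]
For equal gains its supremum is exactly $J/(\kappa\lambda)$. For $\kappa_2=2\kappa_1$ and $x(t_0)=[0,3]^T$, the agents meet at $1$ and not at $3/2$, however large the gains are. Hence, for unequal node gains, the weighted average in Theorem~\ref{Th:A} cannot be replaced by the arithmetic one.
\end{example}

\subsection{The single-evaluation protocol for static networks}

In the second protocol of~\cite{Source}, each agent adds its errors before applying $\phi$:
\begin{equation}
\label{Eq:B}
\dot x_i=\kappa_i\,\phi\Bigl(\sum_{j\in\mathcal{N}_i(\mathcal{X})}a_{ij}(x_j-x_i)\Bigr)=-\kappa_i\,\phi\bigl((\mathcal{Q}x)_i\bigr).
\end{equation}
Lemma~\ref{Lem:Main}, applied to the Lyapunov function used there, recovers~\cite[Theorem~4]{Source}.

\begin{theorem}
\label{Th:B}
Let $\mathcal{X}$ be a fixed connected graph, let $\kappa=\min_i\kappa_i>0$, and let Assumption~\ref{As:g} hold with $m=n$. Then~\eqref{Eq:B} has fixed-time convergence, with settling time at most $J/(\kappa\lambda_2)$. For a predefined-time consensus function, the settling time is at most $T_c$ if $\kappa\geq\beta(n)^{d-2}/(\lambda_2T_c)$.
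\end{theorem}

\begin{proof}
Take $v=\mathcal{Q}x$ and $r=\sqrt{\lambda_2}\,\|D^Tx\|$, which vanishes exactly on $\mathbb{R}\mathbf{1}$. Then $r\leq\|v\|$ by~\eqref{Eq:Spectral}, and $-r\dot r=-\lambda_2v^T\dot x\geq\kappa\lambda_2\sum_i\Omega(|v_i|)$. Apply Lemma~\ref{Lem:Main} and~\eqref{Eq:J}.
\end{proof}

\section{Application to gain selection without convexity}
\label{Sec:App}

The three families of functions in~\cite[Lemma~4]{Source} satisfy $\int_0^\infty z\,\Omega(z)^{-1}dz=1$. They are shown there to fit Definition~\ref{Def:Consensus}, with $d=1$ and $\beta(m)=1/m$, by checking convexity and applying Jensen's inequality. This leads to the gain $\overline{m}^2/(\underline{m}\lambda T_c)$.

That verification can be omitted. Some entry of $w\in\mathbb{R}_+^m$ is at least $\|w\|/\sqrt m$, so Assumption~\ref{As:g} holds with $g(s)=\Omega(s/\sqrt m)$ and $J=m$. This already gives the gain $\overline{m}/(\lambda T_c)$. Using all the entries, together with the standard layer-cake formula, replaces $m$ by $H_m=\sum_{k=1}^m1/k\leq1+\ln m$.

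\begin{corollary}
\label{Cor:Harmonic}
Let $\Omega:\mathbb{R}_+\to\mathbb{R}_+$ be non-decreasing and vanish only at $0$, and suppose that $I=\int_0^\infty z\,\Omega(z)^{-1}dz$ is finite. Then Assumption~\ref{As:g} holds for every $m$, with $J\leq H_mI$. Consequently, on a switched dynamic network of connected graphs, \eqref{Eq:Edge} and~\eqref{Eq:Node} reach consensus within time $T_c$ if $\kappa\geq H_{\overline{m}}\,I/(\lambda T_c)$.
\end{corollary}

\begin{proof}
Let $g(s)=\inf\{\sum_k\Omega(w_k):w\in\mathbb{R}_+^m,\ \|w\|\geq s\}$. This function is non-decreasing, is at least $\Omega(s/\sqrt m)>0$, and satisfies the first inequality of Assumption~\ref{As:g}. For a positive non-decreasing $h$ on $(0,\infty)$ and $y>0$, put $\rho_h(y)=\sup\{s>0:h(s)<1/y\}$, with $\sup\emptyset=0$. By Tonelli's theorem,
\begin{equation}
\label{Eq:Layer}
\int_0^\infty\frac{s\,ds}{h(s)}=\int_0^\infty\int_{\{s\,:\,h(s)<1/y\}}s\,ds\,dy=\frac12\int_0^\infty\rho_h(y)^2\,dy .
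\end{equation}
If $g(s)<1/y$, there is $w$ with $\|w\|\geq s$ and $\sum_k\Omega(w_k)<1/y$. Order its entries as $w_1\geq\cdots\geq w_m$. Then $k\,\Omega(w_k)<1/y$, so $w_k\leq\rho_\Omega(ky)$. Therefore
\[
\rho_g(y)^2\leq\sum_{k=1}^m\rho_\Omega(ky)^2 .
\]
Integrating in $y$ and using~\eqref{Eq:Layer} for $g$ and for $\Omega$ gives $J\leq\sum_{k=1}^m I/k$. The last assertion follows from Theorem~\ref{Th:A}.
\end{proof}

\begin{example}
The network of~\cite[Example~1]{Source} has $\lambda=0.2279$, $\underline{m}=10$ and $\overline{m}=13$. Take $T_c=1$ and any function from~\cite[Lemma~4]{Source}. Rounded up, the gain required by~\cite[Theorem~3]{Source} is $74.2$, the first condition in~\eqref{Eq:Gain} requires $57.1$, and Corollary~\ref{Cor:Harmonic} requires $14.0$.
\end{example}

\section{Conclusions and Future Work}
\label{Sec:Concl}

The two predefined-time consensus theorems of~\cite{Source} follow from one lemma, whose proof is a rescaling followed by an integration. For each protocol it remains only to compute one derivative and to use one spectral inequality. The separate statement~\cite[Theorem~5]{Source}, on fixed-time convergence of~\eqref{Eq:B} under switching, is not treated here, since the function $r$ in the proof of Theorem~\ref{Th:B} depends on the graph. It would be of interest to find an equally short argument for that case, and to determine for which networks the factor $H_{\overline{m}}$ can be replaced by a constant.

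\appendix
\section{Discontinuous couplings}

If $\phi$ is locally bounded but discontinuous, the results also hold for Filippov solutions~\cite{Filippov}. Along such a solution, each $\phi(v_k)$ is replaced, almost everywhere, by a number $\xi_k$ in the convex hull of $\phi(v_k)$ and the limit values of $\phi$ at $v_k$. Since $\Omega$ is non-decreasing and $\Omega(0)=0$, we have $v_k\xi_k\geq\Omega(\theta|v_k|)$ for every $\theta\in(0,1)$. The proofs of Theorems~\ref{Th:A} and~\ref{Th:B} then verify the hypotheses of Lemma~\ref{Lem:Main} with $(\theta r,\theta v,\theta^2c)$ in place of $(r,v,c)$. Letting $\theta\to1$ and using the continuity of $r$ gives the same bounds.

\begin{thebibliography}{99}

\bibitem{OSM}
R.~Olfati-Saber, R.~M. Murray, Consensus problems in networks of agents with switching topology and time-delays, IEEE Trans. Automat. Control 49 (2004) 1520--1533.

\bibitem{WangXiao}
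L.~Wang, F.~Xiao, Finite-time consensus problems for networks of dynamic agents, IEEE Trans. Automat. Control 55 (2010) 950--955. arXiv:math/0701724.

\bibitem{Polyakov}
A.~Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, IEEE Trans. Automat. Control 57 (2012) 2106--2110.

\bibitem{Parsegov}
S.~E. Parsegov, A.~E. Polyakov, P.~S. Shcherbakov, Fixed-time consensus algorithm for multi-agent systems with integrator dynamics, in: Proc. 4th IFAC Workshop on Distributed Estimation and Control in Networked Systems, 2013, pp. 110--115.

\bibitem{Robust}
R.~Aldana-L\'opez, D.~G\'omez-Guti\'errez, M.~Defoort, J.~D. S\'anchez-Torres, A.~J. Mu\~noz-V\'azquez, A class of robust consensus algorithms with predefined-time convergence under switching topologies, Int. J. Robust Nonlinear Control (2019), doi:10.1002/rnc.4715. arXiv:1812.07545.

\bibitem{Source}
R.~Aldana-L\'opez, D.~G\'omez-Guti\'errez, E.~Jim\'enez-Rodr\'iguez, J.~D. S\'anchez-Torres, A.~G. Loukianov, On predefined-time consensus protocols for dynamic networks, J. Franklin Inst. (2019), doi:10.1016/j.jfranklin.2019.11.058. arXiv:1910.08450.

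\bibitem{Liberzon}
D.~Liberzon, Switching in Systems and Control, Birkh\"auser, 2003.

\bibitem{Design}
R.~Aldana-L\'opez, D.~G\'omez-Guti\'errez, E.~Jim\'enez-Rodr\'iguez, J.~D. S\'anchez-Torres, M.~Defoort, On the design of new classes of fixed-time stable systems with predefined upper bound for the settling time, arXiv:1901.02782.

\bibitem{LLC}
W.~Lu, X.~Liu, T.~Chen, A note on finite-time and fixed-time stability, Neural Networks 81 (2016) 11--15. arXiv:1507.07160.

\bibitem{Rudin}
W.~Rudin, Real and Complex Analysis, 3rd ed., McGraw-Hill, 1987.

\bibitem{Filippov}
A.~F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.

\end{thebibliography}

\end{document}
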